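\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Des}{\operatorname{Des}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Noisy Interactive Quantum Communication with Shared Entanglement:\\
Optimal Dilation up to a Constant Factor over Every Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brassard, Nayak, Tapp, Touchette, and Unger showed that two parties who share noiseless entanglement can simulate any quantum protocol over a classical channel in which an adversary corrupts a $1/2-\eps$ fraction of the symbols. Their simulation has alphabet size $2^{\Theta(1/\eps)}$ and rate $\Theta(\eps^2)$, and it is not computationally efficient. For a fixed order of speaking, we determine the cost of this task up to a universal constant factor, for every alphabet size $q$ and error rate $\delta>0$. Put $\theta=1-2\delta$. Long protocols with $m$-qubit messages can all be simulated in linear length if and only if $\theta>1/q$. The worst-case number of transmissions per message is then
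\[
\Theta\left(\frac1\theta+\frac{m}{(\theta-1/q)\ln(\theta q)}\right).
\]
Our simulator has exponentially small error and runs in polynomial time for fixed $m$. For one-qubit messages, it follows that the optimal rate at error rate $1/2-\eps$ is $\Theta(\eps/\log(1/\eps))$, attained with $\lceil 1/\eps\rceil$ letters, and that the binary channel tolerates $1/4-\eps$ at optimal rate $\Theta(\eps^2)$. The converse uses protocols with quantum inputs whose number of rounds cannot be reduced by more than a constant factor, even with free entanglement and messages of any length fixed in advance.
\end{abstract}

\section{Introduction}

Schulman~\cite{Sch} proved that a classical conversation can be protected against a constant fraction of adversarial errors at the price of a constant dilation of its length. The tolerable fraction has since been found in several models. For a fixed order of speaking and a large alphabet it is $1/4$~\cite{BR}, and it rises to $1/2$ if the parties share a secret key~\cite{FGOS}. With a key and an adaptive order of speaking it is $2/3$~\cite{GHS}. Efficient schemes reach $1/4$ over large alphabets~\cite{GH} and the keyless binary threshold $1/6$~\cite{GZ}. For erasures, a small fixed alphabet suffices to reach $1/2$~\cite{EGH}.

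Quantum protocols are harder to protect, because a lost message cannot be sent again. Brassard, Nayak, Tapp, Touchette, and Unger~\cite{BNTTU} overcame this by teleporting the messages and undoing mistaken operations. Their main theorem states that, with shared entanglement and a noisy classical channel, every error rate $1/2-\eps$ can be tolerated at a positive communication rate. They also showed that $1/2$ cannot be tolerated. Leung, Nayak, Shayeghi, Touchette, Yao, and Yu~\cite{LNSTYY} later treated the opposite regime. For a small error rate $\delta$, their efficient simulations lose only a fraction $O(\sqrt\delta)$ of the noiseless rate.

These results leave open what it costs to tolerate a high error rate. For a protocol with $N$ one-qubit messages, the simulator of~\cite{BNTTU} sends about $2N/\eps$ symbols. It uses a tree code of distance $1-\eps/20$, so its alphabet has size $2^{\Theta(1/\eps)}$ and its rate is $\Theta(\eps^2)$. We know of no better published parameters for quantum protocols in this regime. The theorem also does not determine which error rates can be tolerated over a given alphabet, such as the binary one.

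\section{Overview of Results}

We answer both questions in the model of~\cite{BNTTU}, where the entanglement is noiseless and the order of speaking is fixed. For alphabet size $q\ge2$, error rate $\delta>0$, and messages of $m$ qubits, put $\theta=1-2\delta$. When $\theta>1/q$, also put
\begin{equation}\label{eq:par}
\gamma=\theta-\frac1q,\qquad \lambda=\ln(\theta q),\qquad
\Lambda=\frac1\theta+\frac{m}{\gamma\lambda}.
\end{equation}
The following statement summarizes Theorems~\ref{th:ach} and~\ref{th:conv}.

\begin{theorem}\label{th:main}
In the shared entanglement model with a fixed order of speaking, all protocols can be simulated with constant dilation if and only if $\delta<\frac12(1-\frac1q)$. In that case $\Theta(\Lambda N)$ transmissions are sufficient, and in the worst case necessary, for protocols with $N$ messages and $N$ large. The implied constants do not depend on $q$, $\delta$, or $m$.
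\end{theorem}

For one-qubit messages and $\delta=1/2-\eps$, the comparison is as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & Ref.~\cite{BNTTU} & Our simulator & Our converse\\
\hline
Alphabet size & $2^{\Theta(1/\eps)}$ & any $q>1/(2\eps)$ & $q>1/(2\eps)$\\
Best rate & $\Theta(\eps^2)$ & $\Omega(\eps/\log(1/\eps))$ & $O(\eps/\log(1/\eps))$\\
Decoding & not efficient & polynomial time & \\
\hline
\end{tabular}
\end{center}
Our universal constants are large, so the gain in rate is asymptotic in $\eps$. The proof has two parts.

\subsection{First Component: Simulation Without Blocks}

The adversary may leave a few long stretches untouched, or she may leave a faint signal everywhere. Short codewords suit the first attack and long ones suit the second. We therefore fix no block length. A party keeps sending fresh hashes of its current message, and the other party accepts a message once it has gathered enough evidence. The parties may then disagree even on how many messages have been exchanged. We show that each wrong acceptance costs only a constant number of further messages.

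Teleportation with rewinding, and the potential $r-2t$ that analyzes it, come from~\cite{BNTTU}. Teleportation between parties who are out of step appears in~\cite{LNSTYY}, and the use of a key to randomize corruptions appears in~\cite{FGOS}. The acceptance rule is Page's cumulative sum test~\cite{Page}. For other uses of rateless coding, see~\cite{SF,HV}. Turns are passed as in Dijkstra's token ring~\cite{Dij}. Our way of tracking counters adapts ideas from synchronization strings~\cite{HSV}, trajectory codes~\cite{ORS}, and small-bias constructions of potent tree codes~\cite{GMS}.

\subsection{Second Component: Rounds That Cannot Be Removed}

The term $m/(\gamma\lambda)$ in $\Lambda$ is a capacity bound. The term $1/\theta$ has another origin: in $N'$ transmissions, the adversary can limit the parties to about $\theta N'$ changes of speaker. This alone gives no lower bound of order $N/\theta$, since a classical protocol can trade rounds for longer messages. A party just lists its replies to every possible continuation.

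We prove that quantum protocols admit no such trade in general (Theorem~\ref{th:rounds}). For every $N$ and every prescribed message length, some protocol with $N$ one-bit messages needs $\Omega(N)$ rounds even with messages of that length and free entanglement. Round hierarchies for classical inputs~\cite{KNTZ} cannot have this property, because of the trade just described. The hierarchy of~\cite{CH} for local operations and classical communication does not allow free entanglement.

The proof records which measurements a party has made, in the spirit of compressed oracles~\cite{Zha,CFHL}. The records generalize the decomposition of a free group by first letters, used by Haagerup and Pisier~\cite{HP}. Measurements that generate a free product were applied to steering in~\cite{NP}.

\subsection{Organization}

Section~\ref{sec:pre} fixes the model and two tools. Section~\ref{sec:sim} presents the simulator, and Section~\ref{sec:opt} proves that it is optimal. Section~\ref{sec:cons} derives the rates near the threshold and a separation from classical protocols.

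\section{Preliminaries}\label{sec:pre}

\subsection{Communication Model}

We follow~\cite{BNTTU}. A \emph{protocol} $\Pi$ of even length $N\ge2$ consists of unitaries $U_1,\dots,U_{N+1}$. Alice applies the odd ones to $AC$ and Bob applies the even ones to $BC$. The $m$-qubit register $C$ starts with Alice and changes hands between consecutive unitaries. The registers $A$ and $B$ have arbitrary finite dimensions. The input may be entangled with a reference $R$ and with a register of the adversary, Eve.

In a \emph{simulation} of length $N'$, Alice and Bob share a finite-dimensional pure state that is independent of the input. They exchange $N'$ symbols from $\ZZ_q$ in an order fixed in advance. Eve sees each symbol, acts adaptively, and alters at most $\delta N'$ symbols. The \emph{error} is the largest trace norm $\|\cdot\|_1$, over inputs and adversaries, of the difference between the simulated and the correct output, both taken jointly with $R$. The \emph{dilation} is $N'/N$ and the \emph{rate} is $mN/(N'\log q)$, where $\log$ has base $2$. A simulator is \emph{universal} if it uses $\Pi$ only through calls to the $U_j^{\pm1}$.

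\subsection{Small-Bias Hashing}

For all $L$ and $\xi>0$, a seed of $O(\log(L/\xi))$ uniform bits generates an $L$-bit string in which every nonempty parity has bias at most $\xi$. Each bit is computable in time polynomial in $\log(L/\xi)$~\cite{AGHP}. By Fourier expansion, such a string satisfies any $k$ independent linear equations with probability at most $2^{-k}+\xi$.

Call a list of pairs $(u_j,v_j)$, $1\le j\le F$, \emph{admissible} if $u_j\ne v_j$ for all $j$ and the $v_j$ are distinct. The list \emph{collides} under a function $H$ if $H(u_j)=H(v_j)$ for all $j$.

\begin{lemma}\label{lem:hash}
Let $H$ have $\kappa$-bit values, and let its table be a string of bias at most $2^{-\kappa F/2}$. A fixed admissible list of $F$ pairs collides with probability at most $2\cdot2^{-\kappa F/2}$.
\end{lemma}

\begin{proof}
The pairs are the edges of a graph with at least $F$ vertices, none of them isolated. A spanning forest has at least $F/2$ edges, which give at least $\kappa F/2$ independent equations.
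\end{proof}

\subsection{A Right-Angled Coxeter Group}\label{sec:cox}

Write $u\preceq v$ if $u$ is a prefix of $v$. Call two strings \emph{comparable} if one is a prefix of the other. For a given $n$, let $G$ be the group with generators $g_v$, one for each binary string $v$ of length at most $n$ (including the empty string), and relations
\[
g_v^2=1,\qquad g_ug_v=g_vg_u\quad\text{for comparable }u,v.
\]
For $z\in G$, let $\Des(z)$ be the set of $v$ such that some shortest word for $z$ starts with $g_v$. Equivalently, $g_vz$ is shorter than $z$. We use three standard facts.
\begin{enumerate}
\item[(G1)] Any two strings in $\Des(z)$ are comparable.
\item[(G2)] Left multiplication by $g_v$ reverses whether $v\in\Des(z)$. Left multiplication by $g_u$, for $u\ne v$ comparable with $v$, does not change whether $v\in\Des(z)$.
\item[(G3)] For every $L$, the group $G$ has a finite quotient in which no nonidentity element of length at most $L$ becomes trivial. We call it a quotient of \emph{radius} $L$.
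\end{enumerate}
The first two follow from Tits's theorem that shortest words for the same element differ by swaps of adjacent commuting generators~\cite[Section~3.3]{BB}. The third holds because $G$ is linear~\cite[Section~4.2]{BB} and finitely generated linear groups are residually finite~\cite{Mal}.

\section{The Simulation Protocol}\label{sec:sim}

\subsection{Result}

\begin{theorem}\label{th:ach}
Let $m\ge1$, $q\ge2$, and $0<\delta<\frac12(1-\frac1q)$. For every even $N\ge2$ there is a universal simulator, with alternating speakers, for protocols with $N$ messages of $m$ qubits. It has length $N'=O(\Lambda N)$ and error at most $2^{-N}$ at error rate $\delta$. It makes $O(N)$ calls to the $U_j^{\pm1}$, consumes $O(mN'\log q)$ ebits, and performs $\mathrm{poly}(N',2^m,\log q)$ other gates and arithmetic operations. All implied constants are universal.
\end{theorem}

\subsection{Intuition}

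Each party writes its quantum operations in a \emph{log}, which only grows, and keeps a tentative \emph{copy} of the other party's log. A party that knows both logs knows which operation should come next. Messages, called \emph{announcements}, let each party test and repair the copy held by the other. Nothing quantum happens while a party is waiting for an announcement. Thus the number of teleportations is $O(N)$, however noisy the channel is.

\subsection{Description of the Simulator}

Set $F=6N$ and $K=10^5N$. Each party will accept at most $K$ announcements, and $F$ is our allowance for each kind of fault.

\subsubsection{Moves and Logs}

As in~\cite{BNTTU}, modify $U_N$ and $U_{N+1}$ so that they finish by swapping the outputs into separate output registers, and put $U_j=I$ for $j\notin\{1,\dots,N+1\}$. Each party keeps an integer clock $c$, initially $0$. The operation $V_\sA$ applies $U_{2c+1}$ and then increments Alice's clock. The operation $V_\sB$ applies $U_{2c+2}$ and then increments Bob's clock. Both are invertible.

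The parties share $K$ blocks of $m$ EPR pairs for each direction. In her $i$th \emph{move}, Alice takes as her message register her half of block $i-1$ from Bob, or $C$ itself if $i=1$. She applies a Pauli operator $P$ to it and then applies $V_\sA^M$, where $M\in\{-1,0,1\}$. Finally, she performs the teleportation measurement with her $i$th outgoing block. Its outcome names a Pauli operator $O$, and she appends the \emph{entry} $(P,M,O)$ to her log $a$. Bob's $i$th move is the same, except that he starts from block $i$ from Alice and uses $V_\sB$. His log is $b$. Alice's copy of $b$ is $\hat b$, and Bob's copy of $a$ is $\hat a$. All four strings are initially empty.

The \emph{logical order} of the moves is $a_1,b_1,a_2,b_2,\dots$. It need not be their order in time. Regard an entry as the word $P\,V^M\,O$, with operations performed from left to right. Concatenate the entries of a logical prefix, and reduce the result in the free product of $\langle V_\sA\rangle\cong\ZZ$, $\langle V_\sB\rangle\cong\ZZ$, and the Pauli group modulo phases. Let $r$ be the length of the longest prefix of the reduced word of the form $V_\sA V_\sB V_\sA\cdots$. Let $t$ be the number of letters $V_\sA^{\pm1},V_\sB^{\pm1}$ after this prefix.

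The \emph{rule} for the next move is as follows. Choose $P$ to cancel the last letter if it is a Pauli operator, and take $P=I$ otherwise. If $t>0$ and the last $V$-letter belongs to the mover, invert that letter. If $t=0$ and the next letter of $V_\sA V_\sB V_\sA\cdots$ belongs to the mover, apply it. In all other cases take $M=0$.

\subsubsection{Announcements and Reads}

By measuring shared entanglement, the parties obtain a common function $H$ as in Lemma~\ref{lem:hash}. Its arguments are of two distinct types: pairs $(k,\ell)\in\{0,\dots,K\}^2$, and pairs $(k,\sigma)$ where $0\le k\le K$ and $\sigma$ is a string of at most $K$ entries. The output length $\kappa=O(m)$ is fixed in Lemma~\ref{lem:faith}, so the seed has $O(mN)$ bits.

Each party always holds an announcement with five fields:
\begin{itemize}
\item a \emph{label} in $\ZZ_3$;
\item an \emph{edit}, which is ``append this entry'', ``delete the last entry'', or ``do nothing'';
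\item a one-bit \emph{flag};
\item a \emph{tag} and a \emph{check}, of $\kappa$ bits each.
\end{itemize}
It is encoded in $s=O(m)$ bits. Both labels start at $0$, and the other initial fields are arbitrary. Alice's \emph{candidates} are the announcements whose label equals hers. Bob's candidates are those whose label differs from his. So at any time exactly one party has the other's current announcement among its candidates.

For transmission $j$, the parties obtain fresh secret uniform keys $p_j\in\ZZ_q$ and $z_j\in\ZZ_q^s$ from their entanglement. A sender holding $\mu\in\{0,1\}^s$ transmits $p_j+z_j\cdot\mu$. A candidate $\nu$ \emph{matches} if the received symbol is $p_j+z_j\cdot\nu$. The receiver keeps a score for each candidate, initially $0$, and updates it by
\[
S(\nu)\leftarrow\max\bigl\{0,\ S(\nu)+\mathbf 1[\nu\text{ matches}]-\beta\bigr\},
\qquad \beta=\frac{\theta+1/q}{2}.
\]
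If some score is at least $h$, the receiver \emph{reads} the first such candidate, forms a new announcement, and resets all its scores to $0$. After $K$ reads a party stops reading but continues to transmit. We take
\[
h=\max\{1,\ C_0m/\lambda\},
\]
where the universal constant $C_0$ is fixed in Lemma~\ref{lem:sound}. The length $N'$ is the least even integer that is at least $8K(h+2)/\gamma$. In particular, $N'\le26Kh/\gamma$.

\subsubsection{Responding to a Read}

The \emph{position} of a party is $(k,\ell)$, where $k$ is its number of reads and $\ell$ is the length of its copy. A \emph{track} is a sequence $u_0=(0,0),u_1,u_2,\dots$ in $\{0,\dots,K\}^2$. Its \emph{movement} is $\sum_j\|u_j-u_{j-1}\|_\infty$. If a party has read the tags $y_1,\dots,y_i$, then step $j$ of a track has \emph{cost}
\[
\max\{0,\|u_j-u_{j-1}\|_\infty-1\}+\mathbf 1[H(u_j)\ne y_j].
\]
The party \emph{estimates} the other's position as the endpoint of a cheapest track with $i$ steps. Dynamic programming finds it in polynomial time.

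On her $i$th read, Alice does the following.
\begin{enumerate}
\item She applies the edit that she read to $\hat b$. Deleting from an empty string does nothing.
\item If the flag that she read is set and $|a|\le|\hat b|$, she makes a move. She chooses it by the rule, using $a$ and the first $|a|$ entries of $\hat b$.
\item She estimates Bob's position as $(k,\ell)$. Her \emph{prefix test} passes if $\ell\le|a|$ and the check that she read equals $H(k,a_1\cdots a_\ell)$.
\item If the test fails, her new edit is ``delete'' and her flag is unset. If it passes, her edit is ``append $a_{\ell+1}$'' when $\ell<|a|$ and ``do nothing'' when $\ell=|a|$, and she sets her flag exactly when $\ell\ge|a|-1$.
\item She increments her label. Her new tag is $H(i,|\hat b|)$ and her new check is $H(i,\hat b)$.
\end{enumerate}
Bob acts symmetrically, with two differences. In step 2 his condition is $|b|<|\hat a|$, and he uses the first $|b|+1$ entries of $\hat a$. In step 5 he adopts the label that he read. After $N'$ transmissions, both parties return their output registers.

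\subsection{Analysis}

\subsubsection{Removing the Quantum Registers}

For the analysis, add moves with $P=I$ and $M=0$ to one party at the very end, until $|a|-|b|\in\{0,1\}$. These \emph{fictitious} moves do not affect the output registers. Let $W$ be the unitary described by all entries in logical order.

\begin{lemma}\label{lem:coin}
The joint state of the output and $R$ is the same as in the following experiment. Every teleportation outcome is replaced by an independent uniform value, the registers $ABC$ are left untouched during the conversation, and $W$ is applied at the end.
\end{lemma}

\begin{proof}
Fix the keys, the teleportation outcomes, and a Kraus operator and delivered symbol for each action of Eve. This fixes both logs. The operators of Alice, Bob, and Eve in this branch act on disjoint registers. We may therefore arrange the moves in logical order, which preserves the order of each party's own moves. In that order, each measurement is an ordinary teleportation through an unused block, and it acts on the message as $2^{-m}O$ up to a phase. So the branch consists of Eve's operators, the unitary $W$, and a weight $4^{-m}$ for each move. This is also the corresponding branch of the experiment.
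\end{proof}

All probabilities below refer to this experiment.

\subsubsection{Counting the Reads}

\begin{lemma}\label{lem:prog}
In every execution, some party makes $K$ reads.
\end{lemma}

\begin{proof}
Suppose not. Cut the sequence of transmissions after each read, obtaining at most $2K$ segments. In a segment both announcements are fixed, and one party has the other's announcement $\mu$ as a candidate. Each symbol sent to that party changes $S(\mu)$ by at least $\mathbf 1[\text{uncorrupted}]-\beta$. The score is nonnegative and never exceeds $h+1$. A segment with $L$ transmissions and $e$ corruptions therefore satisfies
\[
(1-\beta)(L-1)/2-e\le h+1.
\]
Summing gives $(1-\beta)N'/2-\delta N'\le2K(h+3/2)$. The left side equals $\gamma N'/4\ge2K(h+2)$, a contradiction.
\end{proof}

Call a read \emph{sound} if the other party held the announcement that is read at some time since the reader's previous read, or since the start if there was none.

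\begin{lemma}\label{lem:sound}
For a large enough universal $C_0$, a given party makes $F$ or more unsound reads with probability at most $2^{-4N}$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the set of this party's candidates that the other party has not held since this party's last read. Consider a transmission $j$ to this party, and condition on everything before it. Because of $p_j$, the transmitted symbol is independent of $z_j$. So is the offset $\Delta$ that Eve adds. A candidate $\nu\in\mathcal U$ matches exactly when $z_j\cdot(\nu-\mu)=\Delta$. This has probability $1/q$, since $\nu-\mu$ has a coordinate $\pm1$.

Thus $X=\mathbf 1[\nu\text{ matches}]-\beta$ has mean $-\gamma/2$, and
\[
\EE e^{\lambda X}=e^{-\lambda\beta}(1+\gamma)\le e^{\gamma-\lambda\beta}\le1.
\]
The last step holds because $\gamma/\lambda$ is the logarithmic mean of $\theta$ and $1/q$, while $\beta$ is their arithmetic mean. Let $\varphi(x)=e^{\lambda x}-1-\lambda x$. This function is nonnegative, vanishes at $0$, and increases for $x\ge0$. Hence
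\[
\EE\,\varphi(\max\{0,S+X\})\le\EE\,\varphi(S+X)\le\varphi(S)+\lambda\gamma/2.
\]

Let $f$ be the number of unsound reads of this party so far, and put
\[
Z=2^f\Bigl(1+\sum_{\nu\in\mathcal U}\frac{\varphi(S(\nu))}{\varphi(h)}\Bigr).
\]
Initially $Z=1$. A score update multiplies $Z$ by at most $1+2^s\lambda\gamma/(2\varphi(h))$ in conditional expectation. Removing a candidate from $\mathcal U$ or making a sound read cannot increase $Z$. Nor can an unsound read, because the bracket is at least $2$ before it and equals $1$ after it. Therefore, at the end,
\[
\EE\,2^f\le\exp\Bigl(\frac{N'2^s\lambda\gamma}{2\varphi(h)}\Bigr)
\le\exp\Bigl(13K\,2^s\frac{\lambda h}{e^{\lambda h}-1-\lambda h}\Bigr).
\]
Since $s=O(m)$ and $\lambda h\ge C_0m$, a universal $C_0$ makes this at most $2^{2N}$. Markov's inequality finishes the proof.
\end{proof}

A sound read may be out of date. Order the reads of both parties by time. Call a read \emph{regular} if it returns the other party's current announcement and directly follows a read by that party.

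\begin{lemma}\label{lem:reg}
An execution with $f$ unsound reads in total has at most $12(f+1)$ irregular reads.
\end{lemma}

\begin{proof}
It suffices to show that in a run of consecutive sound reads, all but the first $11$ are regular. Note that an announcement ceases to be a candidate when it is read.

Bob cannot make three consecutive reads in the run. The second would return Alice's current announcement, and the third could not be sound. So at most $3+4\cdot2=11$ reads of the run precede Alice's fourth read. If she has no fourth read, the run has at most $11$ reads.

Let her first four reads occur at times $t_1<t_2<t_3<t_4$, and rename the labels so that her label after $t_i$ is $i$ modulo $3$. By soundness, for $i=1,2,3$ Bob holds label $i$ at some moment $t_i'\in(t_i,t_{i+1})$. In particular, he reads between $t_1'$ and $t_2'$. Let $t^*$ be his first read after $t_2'$ that gives him label $3$. Then $t^*<t_4$, and his preceding read is later than $t_1$. Between $t_1$ and $t_4$, Alice's only announcement with label $3$ is the one formed at $t_3$. Hence $t^*>t_3$, and this read returns her current announcement. Bob cannot read soundly again before $t_4$, and his label is not $3$ between $t_3$ and $t^*$. So the read at $t_4$ returns his current announcement and is regular.

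Now suppose that the last two reads were by different parties and both returned current announcements. The party that read last cannot read soundly next. Since the other party's last read, its partner has held just two announcements: the one already read, and the current one. The next sound read is therefore regular, and induction completes the proof.
\end{proof}

\subsubsection{Tracking the Other Party}

Call a read \emph{faithful} if it is regular, the estimated position is correct, and the prefix test passes exactly when the other party's copy is a prefix of the reader's log.

\begin{lemma}\label{lem:faith}
For a suitable $\kappa=O(m)$, the function $H$ has the following property with probability at least $1-2^{-N-3}$. Every execution with $E$ irregular reads has at most $5E+4F$ unfaithful reads.
\end{lemma}

\begin{proof}
Consider the admissible lists of $F$ pairs of the following two kinds.
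\begin{enumerate}
\item Choose tracks $u,v$, each with at most $K$ steps and movement at most $7K$. Take $(u_j,v_j)$ for $F$ indices $j$.
\item Choose a log $a$ of at most $K$ entries and a sequence of at most $K$ edits. Let $\sigma_k$ be the result of the first $k$ edits. Take $\bigl((k,a_1\cdots a_{|\sigma_k|}),(k,\sigma_k)\bigr)$ for $F$ indices $k$ with $|\sigma_k|\le|a|$.
\end{enumerate}
Writing the steps of a track in signed unary shows that there are $2^{O(K)}$ lists of the first kind. There are $2^{O(mK)}$ of the second kind. Neither count depends on $\kappa$. By Lemma~\ref{lem:hash}, some $\kappa=O(m)$ ensures that none of these lists collides, except with probability $2^{-N-3}$. Assume that none does, and fix an execution. We consider Alice's reads; Bob's are handled in the same way.

Let $v_j$ be Bob's true position at her $j$th read. The track $v$ has movement at most $K$. The length of its $j$th step is the number of Bob's reads since her previous read, and all but the first of those are irregular. Also, $H(v_j)\ne y_j$ only if her $j$th read is irregular. So $v$ has total cost at most $E$, and $E\le2K$.

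Suppose that her $i$th estimate is wrong. Let $i'<i$ be the last index at which her cheapest track agrees with $v$. On the interval $(i',i]$, this track costs no more than $v$, since otherwise switching to $v$ at $i'$ would give a cheaper track.

Take such an interval for the last wrong estimate, then for the last wrong estimate at or before its $i'$, and so on. We obtain disjoint intervals whose union $J$ contains every wrong estimate. Define $u$ by the corresponding cheapest tracks on these intervals and by $u_j=v_j$ elsewhere. Then $u_j\ne v_j$ for $j\in J$. The excursions, each measured from its starting point $v_{i'}$, have total cost at most $E$. They therefore have total movement at most $K+E\le3K$. Returning to $v$ after an excursion takes at most the movement of the excursion plus that of $v$ on its interval. Hence $u$ has movement at most $7K$.

At most $E$ indices in $J$ are irregular reads, and at most $E$ have $H(u_j)\ne y_j$. Every other index in $J$ satisfies $H(u_j)=y_j=H(v_j)$. The $v_j$ at regular reads are distinct, since Bob's read count increases before each of them. As no list of the first kind collides, $|J|<2E+F$.

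At a regular read with a correct estimate, the prefix test can err only through a collision of the second kind. These reads have distinct values of $k$, so there are fewer than $F$ such errors. Adding up over both parties gives at most $E+2(2E+F)+2F$ unfaithful reads.
\end{proof}

\subsubsection{Progress of the Simulation}

\begin{lemma}\label{lem:succ}
If at most $124F$ reads are unfaithful, then $W$ places the output of $\Pi$ in the output registers, for every input.
\end{lemma}

\begin{proof}
Call a read \emph{good} if both it and the preceding read are faithful. At most $B=248F=1488N$ reads are not good. Measure the distance between a copy and the corresponding log by the least number of appends and deletes that turn one into the other. At a good read, the edit was computed from correct and current information. It therefore reduces the distance of the reader's copy by one, unless that distance is already zero, in which case the copy is unchanged and the flag is set. Moreover, a set flag implies that the copy is correct after the edit.

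Let $n$ be the number of actual moves. The sum of the two distances starts at zero. It rises by at most one for each move and for each edit at a read that is not good. So at most $n+B$ good reads start with an incorrect copy. Each other good read either makes a move or is \emph{idle}. An idle read has $|a|>|b|$ if it is Alice's, and $|b|\ge|a|$ if it is Bob's. Thus two idle reads cannot be consecutive. At most $2n+2B$ reads are not idle, and Lemma~\ref{lem:prog} gives
\[
K\le4n+4B+1,\qquad\text{so}\qquad n\ge23000N.
\]

Call a move \emph{informed} if it is made at a good read. All logically earlier moves have then been made, and the rule is applied to their true entries. At most $B$ actual moves are uninformed. The number of fictitious moves equals the number of surplus moves in the longer log, and those are uninformed. So the completed sequence has at most $2B$ moves that are not informed.

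Follow $r-2t$ along the logical order. A Pauli operator changes neither $r$ nor $t$. Any move appends or removes at most one $V$-letter, so it lowers $r-2t$ by at most $2$. An informed move raises $r-2t$ if $M\ne0$ and leaves it unchanged if $M=0$. Two consecutive informed moves cannot both have $M=0$, because the required letter belongs to one of the two parties. Grouping the moves in pairs, we find that at the end
\[
r-2t\ge\lfloor n/2\rfloor-2B-4B\ge N+2.
\]
The first $N+1$ letters of the reduced word therefore run $\Pi$ and store its output. The rest of the first $r$ letters act as the identity on the quantum registers. After these, both clocks stay at least $\lfloor r/2\rfloor-t$. So each later $V$-letter applies some $U_j^{\pm1}$ with $j\ge r-2t\ge N+2$, which is also the identity. The Pauli letters do not act on the output registers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ach}]
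Except with probability $2\cdot2^{-4N}+2^{-N-3}\le2^{-N-1}$, each party makes fewer than $F$ unsound reads and $H$ has the property in Lemma~\ref{lem:faith}. Then $E\le24F$ by Lemma~\ref{lem:reg}, at most $124F$ reads are unfaithful, and Lemma~\ref{lem:succ} applies.

In the experiment of Lemma~\ref{lem:coin}, let $\rho_\omega$ be the subnormalized state of $ABCR$ in branch $\omega$, just before $W$ is applied. These states sum to the input state on $ABCR$, since nobody has acted on those registers. The simulation applies $\Pi$ to $\rho_\omega$ except on branches of total trace at most $2^{-N-1}$. Its error is thus at most $2^{-N}$.

The length is $O\bigl(N(1/\gamma+m/(\gamma\lambda))\bigr)$. If $\theta q\ge2$ then $1/\gamma\le2/\theta$. Otherwise $\lambda<1$ and $1/\gamma\le m/(\gamma\lambda)$. Hence $N'=O(\Lambda N)$. There are at most $2K$ moves, each transmission uses $s+1$ key symbols, and each party keeps at most $2^s$ scores. This gives the remaining bounds.
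\end{proof}

\section{Optimality of the Dilation}\label{sec:opt}

The converse also covers simulations that are not universal.

\begin{theorem}\label{th:conv}
There is a universal $c>0$ with the following property. Fix $m\ge1$, $q\ge2$, and $\delta>0$. Consider simulations with error at most $1/2$. They may use any fixed order of speaking and any finite-dimensional shared state, and they may depend arbitrarily on the protocol.
\begin{enumerate}
\item If $\theta>1/q$, then for every large enough even $N$, some protocol with $N$ messages of $m$ qubits requires $N'\ge c\Lambda N$.
\item If $\theta\le1/q$, then some family of such protocols requires $N'/N\to\infty$.
\end{enumerate}
\end{theorem}

The main step concerns noiseless communication. A \emph{$t$-turn strategy of width $d$} has a $d$-dimensional message register $M$, initially in a fixed pure state. Alice and Bob have finite-dimensional workspaces $A'$ and $B'$, which contain their inputs and an arbitrary shared pure state independent of the inputs. In each turn, one party applies a unitary to its workspace and $M$. After $t$ turns, $M$ is measured to give the output.

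\begin{theorem}\label{th:rounds}
For all $n$ and $d$ there are a protocol with $2n$ one-bit messages, a finite-dimensional input entangled with a reference, and a test on the transcript and the reference, with the following properties. The transcript of the protocol passes the test with certainty. The output of any $t$-turn strategy of width $d$ passes with probability at most $72^{t+3}(3/4)^n$.
\end{theorem}

The dimension of the input depends on $n$ and $d$. The bound does not depend on $d$.

\subsection{The Hard Protocol}

Let $G$ be as in Section~\ref{sec:cox}, and let $\bar G$ be a finite quotient of a large radius, to be chosen below. The registers $A,B,R_A,R_B$ are copies of $\ell^2(\bar G)$, on which the generators act by left multiplication. The input is the standard maximally entangled state on $R_AA$ and on $R_BB$.

For $i=1,\dots,n$, Alice measures the observable $g_{x_1\cdots x_{i-1}}$ on $A$ and sends the outcome bit $y_i$. Then Bob measures $g_{y_1\cdots y_{i-1}}$ on $B$ and sends the outcome bit $x_i$. Performing these measurements coherently, with both parties keeping all the bits, gives a protocol in the sense of Section~\ref{sec:pre}.

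The partial transcripts $w=(x,y)$, with $|x|=|y|\le n$, form a $4$-ary tree $\mathcal T$ with root $\varnothing$. Write $|w|$ for the depth, $w_{\le i}$ for the ancestor at depth $i$, and $u\preceq w$ if $u$ is $w$ or an ancestor of $w$. Define the projections
\begin{equation}\label{eq:P}
P_{(x,y)}=\prod_{i=1}^{|x|}\frac{I+(-1)^{y_i}g_{x_1\cdots x_{i-1}}}{2},
\qquad Q_{(x,y)}=P_{(y,x)}.
\end{equation}
The factors commute, since their indices are comparable. Given a leaf $w$, the test measures $P_w$ on $R_A$ and $Q_w$ on $R_B$, and passes if both accept. These matrices are real and symmetric, so the transcript of the protocol always passes.

\subsection{Records of Measurements}

A family of positive semidefinite operators $(e_w)_{w\in\mathcal T}$ is \emph{nested} if $e_\varnothing=I$ and, for each $w$, the sum over the children of $w$ is at most $e_w$. The $P_w$ are not nested, because they describe incompatible measurements. For the infinite group, however, they are comparable to a nested family. Let $\tilde P_w$ be the operator~\eqref{eq:P} on $\ell^2(G)$.

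\begin{lemma}\label{lem:inf}
There is a nested family $(\tilde e_w)$ on $\ell^2(G)$ such that
\[
\tilde e_w\le\tilde P_w\le8\sum_{u\preceq w}(2/3)^{|w|-|u|}\,\tilde e_u
\qquad\text{for all }w.
\]
\end{lemma}

\begin{proof}
For a nonempty string $x$, let $D_x$ project onto the span of those $z\in G$ for which $\Des(z)$ contains some $v\succeq x$. For the empty string let $D_x=I$. By (G1), $D_{x0}+D_{x1}\le D_x$. By (G2), $D_x$ commutes with $g_u$ whenever $u$ is a proper prefix of $x$.

For $w=(x,y)$, put $\tilde e_w=D_x\tilde P_w$. This is a projection below $\tilde P_w$. The sum over the children of $w$ equals $(D_{x0}+D_{x1})\tilde P_w\le\tilde e_w$, so the family is nested.

Now fix $w=(x,y)$ of depth $k$. Put $T_i=D_{x_{\le i}}-D_{x_{\le i+1}}$ for $0\le i<k$, and $T_k=D_x$. These projections sum to $I$. Let $i<k$, and let $z$ be a basis element in the range of $T_i$. Then $\Des(z)$ contains no $x_{\le j}$ with $j>i$. Expand~\eqref{eq:P} into monomials. By (G2), a monomial containing such a generator $g_{x_{\le j}}$ maps $z$ into the range of $D_{x_{\le i+1}}$, which $T_i$ annihilates. So the last $k-i-1$ factors contribute only their constant terms, and
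\[
T_i\tilde P_wT_i
=2^{-(k-i-1)}\,T_i\tilde P_{w_{\le i+1}}T_i
\le2^{1-(k-i)}\,T_i\tilde P_{w_{\le i}}T_i
\le2^{1-(k-i)}\,\tilde e_{w_{\le i}}.
\]
The last step uses $T_i\le D_{x_{\le i}}$ and the fact that both commute with $\tilde P_{w_{\le i}}$. For $i=k$ we have $T_k\tilde P_wT_k=\tilde e_w$, so the final bound holds there too. For any vector $\xi$, the triangle and Cauchy--Schwarz inequalities now give
\[
\|\tilde P_w\xi\|^2
\le2\Bigl(\sum_{i=0}^k2^{-(k-i)/2}\|\tilde e_{w_{\le i}}\xi\|\Bigr)^2
\le2\sum_{j\ge0}(3/4)^j\cdot\sum_{i=0}^k(2/3)^{k-i}\|\tilde e_{w_{\le i}}\xi\|^2 .\qedhere
\]
\end{proof}

We next transfer these inequalities to the finite group, for the states that bounded communication can produce. Let $\psi$ be a pure state on $R_AA'X$, with all registers finite dimensional, and write $\av{\cdot}$ for expectation in $\psi$. An \emph{$\eta$-record} for Alice is a nested family $(e_w)$ on $R_AA'$ such that
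\begin{equation}\label{eq:rec}
\av{e_w\otimes Y}-\eta\le\av{P_w\otimes Y}
\le8\sum_{u\preceq w}(2/3)^{|w|-|u|}\av{e_u\otimes Y}+\eta
\end{equation}
for all $w$ and all operators $0\le Y\le I$ on $X$. Here $P_w$ acts on $R_A$. Let $\tau$ be the maximally mixed state on $R_A$.

\begin{lemma}\label{lem:rec}
For all $n$, $\Gamma\ge1$, and $\eta>0$ there is an $L$ such that the following holds when $\bar G$ has radius $L$. If the marginal $\rho$ of $\psi$ on $R_AX$ satisfies $\rho\le\Gamma\,\tau\otimes\sigma$ for some state $\sigma$, then Alice has an $\eta$-record. The radius does not depend on the dimensions of $A'$ and $X$.
\end{lemma}

\begin{proof}
Choose $\eta_0>0$ with $\eta_0+48\sqrt{\eta_0}\le\eta$. Put $T=|\mathcal T|$, choose an integer $p\ge1$ with $2T(\Gamma^{1/p}-1)<\eta_0$, and let $L=np$.

Given Hermitian operators $Y_w$ on $X$ of norm at most $1$, define
\[
J=T\cdot I+\sum_wP_w\otimes Y_w,\qquad
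\tilde J=T\cdot I+\sum_w\tilde P_w\otimes Y_w.
\]
Both lie between $0$ and $2T\cdot I$. Their $p$th powers involve only group elements of length at most $L$. For such an element, both the normalized trace on $\ell^2(\bar G)$ and the expectation in the identity vector $|1\rangle\in\ell^2(G)$ equal $1$ if the element is trivial in $G$, and $0$ otherwise. By Jensen's inequality,
\[
(\Tr\rho J)^p\le\Tr\rho J^p\le\Gamma\Tr(\tau\otimes\sigma)J^p
=\Gamma\Tr(|1\rangle\langle1|\otimes\sigma)\tilde J^p\le\Gamma\|\tilde J\|^p.
\]
Since $\|\tilde J\|$ is the supremum of $\Tr\omega\tilde J$ over states $\omega$ on $\ell^2(G)\otimes X$, we obtain
\begin{equation}\label{eq:dual}
\sum_w\Tr\rho_wY_w\le\sup_\omega\sum_w\Tr\omega_wY_w+2T(\Gamma^{1/p}-1),
\end{equation}
where $\rho_w=\Tr_{R_A}(P_w\rho)$ and $\omega_w=\Tr_{\ell^2(G)}(\tilde P_w\omega)$.

The tuples $(\omega_w)_w$ form a convex set, and the norm $\max_w\|Y_w\|$ is dual to $\sum_w\|\cdot\|_1$. By the separating hyperplane theorem, \eqref{eq:dual} gives a state $\omega$ with $\sum_w\|\rho_w-\omega_w\|_1\le\eta_0$. Put $\zeta_w=\Tr_{\ell^2(G)}(\tilde e_w\omega)$. Lemma~\ref{lem:inf} gives
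\begin{equation}\label{eq:zeta}
\zeta_w\le\omega_w\le8\sum_{u\preceq w}(2/3)^{|w|-|u|}\zeta_u.
\end{equation}

It remains to realize the $\zeta_w$ by operators on $R_AA'$. The state $\psi$ purifies $\rho_\varnothing$. Add a large ancilla in state $|0\rangle$ to $R_AA'$. By Uhlmann's theorem and the Fuchs--van de Graaf inequalities, $\omega_\varnothing$ has a purification $\psi'$ within $2\sqrt{\eta_0}$ of $\psi\otimes|0\rangle$ in trace norm. On its purifying system, define $e'_\varnothing=I$ and, for $w\ne\varnothing$,
\[
e'_w=\bigl(\omega_\varnothing^{-1/2}\zeta_w\,\omega_\varnothing^{-1/2}\bigr)^{\mathsf T}.
\]
The inverse is taken on the support, and the transpose is in the Schmidt bases of $\psi'$. This family is nested, and $e'_w\otimes Y$ has expectation $\Tr\zeta_wY$ in $\psi'$.

The family $e_w=\langle0|e'_w|0\rangle$ on $R_AA'$ is also nested. For $0\le Y\le I$, the value $\av{e_w\otimes Y}$ is within $2\sqrt{\eta_0}$ of $\Tr\zeta_wY$, and $\av{P_w\otimes Y}$ is within $\eta_0$ of $\Tr\omega_wY$. The coefficients on the right of~\eqref{eq:zeta} sum to at most $24$, so~\eqref{eq:rec} follows.
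\end{proof}

Records $(f_w)$ for Bob are defined on $R_BB'$ in the same way, with $Q_w$ in place of $P_w$. The lemma holds for them by symmetry.

\subsection{Proof of Theorem~\ref{th:rounds}}

We may assume $t\le n$, since otherwise the bound exceeds $1$. Let $\Gamma=d^{2n}$, let $\eta$ be small enough in terms of $n$, and choose $\bar G$ by Lemma~\ref{lem:rec}. Below, $O_n(\eta)$ denotes a term bounded by $\eta$ times a function of $n$ alone.

\paragraph{Records always exist.}
Take $X=MB'R_B$. We claim that after $i$ turns, the marginal on $R_AX$ is at most $d^{2i}\,\tau\otimes\sigma$ for some state $\sigma$. This holds initially. A turn of Bob acts within $X$ and preserves the bound. A turn of Alice does not change the marginal on $Z=R_AB'R_B$. Moreover, every state satisfies $\rho^{ZM}\le d^2\,\rho^Z\otimes I/d$, because $\rho^Z\otimes I/d$ is the average of the $d^2$ conjugates of $\rho^{ZM}$ by generalized Pauli operators on $M$. This proves the claim. So Alice has an $\eta$-record after every turn, and likewise Bob.

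\paragraph{The potential.}
We maintain records $e$ and $f$ for the current state, and consider
\[
\Psi=\sum_{w\in\mathcal T}(4/3)^{|w|}\av{e_w\otimes f_w}.
\]
Initially $\av{P_w\otimes Y}=2^{-|w|}\av{Y}$. We may therefore start with $e_w=f_w=0$ for all $w\ne\varnothing$, which gives $\Psi=1$.

Suppose that Alice takes a turn; the other case is symmetric. Her unitary acts on the complement of $R_BB'$. The definition of Bob's record ranges over all $Y$ on that complement, so $f$ remains a record. Choose any record $e'$ for Alice in the new state. Her unitary commutes with $P_w\otimes f_w$. Applying the left inequality of~\eqref{eq:rec} after the turn and the right inequality before it, we get
\[
\av{e'_w\otimes f_w}_{\mathrm{new}}
\le\av{P_w\otimes f_w}_{\mathrm{old}}+\eta
\le8\sum_{u\preceq w}(2/3)^{|w|-|u|}\av{e_u\otimes f_w}_{\mathrm{old}}+2\eta.
\]
Multiply by $(4/3)^{|w|}$ and sum over $w$. The sum of $f_w$ over the descendants of $u$ at any fixed depth is at most $f_u$. Hence
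\[
\Psi_{\mathrm{new}}\le8\sum_{j\ge0}(8/9)^j\,\Psi_{\mathrm{old}}+O_n(\eta)
=72\,\Psi_{\mathrm{old}}+O_n(\eta).
\]
After $t$ turns, $\Psi\le72^t+O_n(\eta)$.

\paragraph{The test.}
Let $(M_w)$ be the final measurement on $M$, indexed by the leaves. Applying~\eqref{eq:rec} first for Alice and then for Bob bounds the probability of passing:
\[
\sum_{|w|=n}\av{P_w\otimes M_w\otimes Q_w}
\le64\sum_{i,j=0}^n(2/3)^{2n-i-j}\sum_{|w|=n}\av{e_{w_{\le i}}\otimes M_w\otimes f_{w_{\le j}}}+O_n(\eta).
\]
Let $k=\min\{i,j\}$. By nesting and $\sum_wM_w\le I$, the inner sum is at most
\[
\sum_{|u|=k}\av{e_u\otimes f_u}\le(3/4)^k\Psi\le(3/4)^n(4/3)^{2n-i-j}\Psi.
\]
So the probability of passing is at most $64\cdot9^2(3/4)^n\Psi+O_n(\eta)$, which is at most $72^{t+2}(3/4)^n+O_n(\eta)$. Taking $\eta$ small enough proves the theorem.\qed

\subsection{Proof of Theorem~\ref{th:conv}}

We prove one bound for each term of $\Lambda$. The larger of the two bounds gives part 1. Note that error at most $1/2$ changes the probability of passing any test by at most $1/4$.

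\subsubsection{The Term $1/\theta$}

Take the protocol of Theorem~\ref{th:rounds} with $n=N/2$ and $d=2^Nq^{\lceil N/\theta\rceil}$, and pad its messages to $m$ qubits. Consider a simulation of length $N'$. We may assume $N'\le N/\theta$.

One party sends at most $N'/2$ symbols. Eve replaces the last $\lfloor\delta N'\rfloor$ of them by $0$, or all of them if there are fewer. The recipient can supply these zeros itself, so we may delete these transmissions. At most $\theta N'/2+1$ transmissions of this party remain. The remaining conversation thus splits into at most $\theta N'+3$ runs with a single sender.

Purify the local operations, and let each run be sent in one turn. Add a last turn in which Alice writes the transcript found in her output register into $M$. This is a strategy of width $d$ with $t\le\theta N'+4$ turns, and it passes the test with probability at least $3/4$. Since $\ln(4/3)/\ln72>1/15$, Theorem~\ref{th:rounds} gives
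\[
\theta N'\ge N/30-8.
\]

\subsubsection{The Term $m/(\gamma\lambda)$ and the Threshold}

This part is a standard change-of-measure argument. Take the protocol in which each party sends the other a uniformly random input of $k=mN/2$ bits. By symmetry, assume that Alice makes at most $N'/2$ transmissions in the simulation. For a fixed vector $\Delta$ of offsets added to her symbols, let $\pi(\Delta)$ be the probability that Bob outputs her input. If $\Delta$ is uniform, the symbols that Bob receives are uniform whatever she sends. The mean of $\pi$ is then at most $2^{-k}$.

Fix $\theta'$ with $\max\{\theta,1/q\}<\theta'\le1$. Eve draws independent offsets, each zero with probability $\theta'$ and otherwise uniform among the nonzero values. She applies them unless more than $\delta N'$ are nonzero. Suppose that this overflow has probability at most $1/4$. Then $\pi$ has mean at least $1/2$ under the distribution from which she draws. The data processing inequality for relative entropy gives
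\begin{equation}\label{eq:kl}
\frac{N'}2\,D(\theta'\,\|\,1/q)\ge\Bigl(\frac k2-1\Bigr)\ln2,
\end{equation}
where $D$ is the binary relative entropy in nats.

For $\theta'=1$ there is no overflow, so~\eqref{eq:kl} shows that $N'\to\infty$ as $N\to\infty$. For any other fixed $\theta'$ we have $(1-\theta')/2<\delta$. The overflow probability then tends to zero by Chebyshev's inequality, and~\eqref{eq:kl} holds for all large $N$.

Put $\gamma'=\theta'-1/q$ and $\lambda'=\ln(\theta'q)$. From $\ln x\le x-1$ we get $\lambda'\ge\gamma'/\theta'\ge\gamma'$, and also
\[
D(\theta'\,\|\,1/q)
=\gamma'\lambda'+\frac{\lambda'}q+(1-\theta')\ln\frac{1-\theta'}{1-1/q}
\le\gamma'\lambda'+\frac{\gamma'^2}{1-1/q}\le3\gamma'\lambda'.
\]
If $\theta>1/q$, choose $\theta'$ close enough to $\theta$ that $\gamma'\lambda'\le2\gamma\lambda$. Then~\eqref{eq:kl} gives $N'=\Omega(mN/(\gamma\lambda))$, which completes part 1. If $\theta\le1/q$, we can make $\gamma'\lambda'$ arbitrarily small, which proves part 2.\qed

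\section{Rates Near the Threshold}\label{sec:cons}

In this section, rates are taken in the limit of long protocols, with the other parameters fixed.

\subsection{Quantum Protocols}

\begin{corollary}\label{cor:rate}
Consider quantum protocols with one-qubit messages in the model of Section~\ref{sec:pre}, and let $0<\eps<1/4$.
\begin{enumerate}
\item At error rate $1/2-\eps$, a positive rate is possible exactly when $q>1/(2\eps)$. The best worst-case rate over all alphabets is $\Theta(\eps/\log(1/\eps))$, and $q=\lceil1/\eps\rceil$ attains this order.
\item Over the binary alphabet, a positive rate is possible exactly at error rates below $1/4$. At error rate $1/4-\eps$, the best worst-case rate is $\Theta(\eps^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The thresholds are the condition $\theta>1/q$. In part 1 we have $\theta=2\eps$. Every usable alphabet has $\log q=\Omega(\log(1/\eps))$, and always $\Lambda\ge1/(2\eps)$. For $q=\lceil1/\eps\rceil$ we have $\gamma\ge\eps$ and $\lambda\ge\ln2$, so $\Lambda=O(1/\eps)$. In part 2 we have $\gamma=2\eps$ and $\lambda=\ln(1+4\eps)$, so $\Lambda=\Theta(\eps^{-2})$.
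\end{proof}

\subsection{Classical Protocols}

For the binary symmetric channel, Brassard et al.\ asked whether quantum and classical protocols have the same interactive capacity, apart from the factor $2$ due to teleportation. We do not settle that question. For adversarial channels over large alphabets, however, no constant factor relates the two.

\begin{corollary}
In the same model, let $0<\eps<1/4$. The transcript of a deterministic classical protocol with classical inputs and alternating one-bit messages can be computed at error rate $1/2-\eps$ with rate
\[
\Omega\left(\frac{\eps\log\log(1/\eps)}{\log(1/\eps)}\right).
\]
As $\eps\to0$, this exceeds the optimal rate in Corollary~\ref{cor:rate}(1) by an unbounded factor.
\end{corollary}

\begin{proof}
Let $k=\lfloor\log\log(1/\eps)\rfloor$. To perform $2k$ steps of the protocol, Alice sends her bit for each of the $2^k-1$ sequences of fewer than $k$ replies by Bob. Bob answers with his $k$ actual replies. This gives a protocol with $2\lceil N/(2k)\rceil$ messages of at most $m=2^k\le\log(1/\eps)$ bits. For $q=\lceil\eps^{-2}\rceil$ we have $\gamma\lambda=\Omega(\eps\log(1/\eps))$, and so $\Lambda=O(1/\eps)$. Theorem~\ref{th:ach} uses $O(N/(k\eps))$ symbols of $O(\log(1/\eps))$ bits each.
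\end{proof}

\section{Conclusion: Discussion and Open Questions}

With noiseless shared entanglement and a fixed order of speaking, adversarial noise imposes two costs on a quantum protocol. It limits the information that gets through, and it limits the number of times the speaker can change. We have shown that the optimal dilation is the sum of these two costs, up to a universal constant factor.

Several questions remain. We made no attempt to find the leading constant, and for small $\delta$ our bounds do not replace those of~\cite{LNSTYY}. The bound on rounds uses quantum inputs of very large dimension, so the optimal rate for quantum protocols with classical inputs and outputs is not determined here. The decoder takes time exponential in the message size $m$. Teleportation uses only $O(mN)$ EPR pairs, but the keys use more, and we do not know whether $O(mN)$ ebits can suffice in total. Finally, it would be interesting to find the optimal dilation when the order of speaking may adapt to the noise.

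\end{document}
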